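# Second- and Third-Order Coding Rates of Block-Memoryless Channels with Causal Channel Side Information

Claude

*Autonomous unpublished manuscript*

## Abstract

The second-order coding rate is obtained for every finite-alphabet block-memoryless channel with noisy causal channel side information, at every average error probability in $(0,1)$. It is given by a Gaussian control problem in which only part of the noise is observed, and it depends on the channel only through a polygon in the plane. Capacity is known to be achievable without the transmitter's side information from earlier blocks. We characterize the channels for which the same holds for the second-order rate at all error probabilities. For almost every channel with at least two input and two output letters, we also determine the maximal code size up to a constant factor.

## I. INTRODUCTION

Farmanbar and Khandani [1] found the capacity of a block-memoryless (BM) channel with noisy causal channel side information (CSI). Starting from their theorem, this paper studies how the best codes approach capacity at a fixed error probability.

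A BM channel may have arbitrary memory within a block, while different blocks are independent. The CSI at the transmitter (CSIT) and at the receiver (CSIR) are two noisy observations of the state. The codes of [1] turn this channel into a discrete memoryless channel (DMC) whose inputs are strategies for one block. They discard the CSIT of all earlier blocks, and this costs nothing in capacity.

Strategies were introduced by Shannon [2] and applied to noisy CSI in [3]. Goldsmith and Médard [4] treated BM channels whose CSIT is a function of the CSIR. After [1], Kramer [5] extended the capacity formula to channels with in-block memory and noisy feedback. These are first-order results, as is Wolfowitz's strong converse for Shannon's model [6].

Second- and third-order terms are known for DMCs [7]–[10], but the converses there do not apply to an encoder that remembers its CSIT. Tomamichel and Tan [11] obtained second-order rates when both terminals know the state noncausally. Scarlett [12] gave an achievable second-order rate when only the transmitter does. The closest work is that of Wagner, Shende and Altuğ [13] on DMCs with noiseless feedback. Their *timid/bold* encoder tracks the information density and switches between capacity-achieving inputs of different variances, following a control rule of McNamara [14]. They determine when this helps and give upper and lower bounds on the gain. We know of no earlier exact second-order result for general causal CSIT.

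We prove three results, all for finite alphabets and average error probability.

- Theorem 1 gives the exact second-order rate, with no further assumption on the channel. It contains the theorem of [1] and a strong converse.
- Theorem 2 says when past CSIT improves this rate. An improvement can occur even in Shannon's original model. It can also occur only above a positive error threshold, in contrast with [13].
- Theorem 3 and Corollary 1 give the third-order term, with a bounded remainder, under conditions that hold for almost every channel with at least two input and two output letters.

The main idea is to split the information density into a part that the transmitter observes and a part hidden from it. Past CSIT then acts as partial feedback, and the transmitter controls the variances of both parts. The idea of controlling the variance is due to [13], and a similar split of the variance appears in [11]. Our converse uses a variant of the auxiliary output distribution of [10], together with Krylov's method of smoothing a value function [15].

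Logarithms are natural and $\|\cdot\|$ is the Euclidean norm. The letter $G$, with or without indices, denotes a standard normal variable independent of everything introduced before it, and $\Phi$ is its distribution function. The letter $A$ denotes a positive constant that may change from line to line and does not depend on the code or its length. Subscripts on $A$ show dependence on auxiliary parameters.

## II. CHANNEL MODEL

We use the model of [1]. The input, output, state, CSIT and CSIR alphabets $\mathcal X,\mathcal Y,\mathcal S,\mathcal U,\mathcal V$ are finite. Independently in each block of $n_0$ symbols, the state and the CSI are drawn from $p(s^{n_0},u^{n_0},v^{n_0})$, and the output is drawn from $p(y^{n_0}|x^{n_0},s^{n_0})$.

A code of size $M$ and length $n=Jn_0$ sends $X_i=f_i(W,U^i)$, where $W$ is uniform on $\{1,\dots,M\}$. It decodes $W$ from $(Y^n,V^n)$ with average error probability $P_e$. Let $M^*(J,\epsilon)$ be the largest size of a code with $P_e\le\epsilon$.

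Write $\mathbf U_j$ for the CSIT of block $j$, and $Z_j$ for its output and CSIR together. A *strategy* is a tuple $t=(t_1,\dots,t_{n_0})$ of maps $t_i:\mathcal U^i\to\mathcal X$. The strategies form a finite set $\mathcal T$. For $u\in\mathcal U^{n_0}$ and $z=(y^{n_0},v^{n_0})$, put

$$p(u,z|t)=\sum_{s^{n_0}}p(s^{n_0},u,v^{n_0})\,p(y^{n_0}|t(u),s^{n_0}),\qquad \Gamma(z|t)=\sum_u p(u,z|t).$$

Thus $\Gamma$ is the equivalent DMC of [1]. Its output alphabet $\mathcal Z$ consists of those $z$ that some strategy can produce.

An encoder is the same as a rule that chooses the strategy $T_j$ of block $j$ as a function of $(W,\mathbf U^{j-1})$. The joint law is

$$p(w,u^J,z^J)=\frac1M\prod_{j=1}^J p\big(u_j,z_j\,\big|\,T_j(w,u^{j-1})\big). \tag{1}$$

Let $\mathcal F_j=\sigma(W,\mathbf U^j)$. By (1), the variables $Z_1,\dots,Z_J$ are conditionally independent given $\mathcal F_J$.

The proofs of Theorems 1–3 use only (1) and the finiteness of the alphabets. They therefore also cover the point-to-point channels of [5], with code trees as strategies and the noisy feedback of a block as $\mathbf U_j$. Below, the letters $x,s,v,y$ without superscripts denote real variables.

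## III. CODING RATES OF BLOCK-MEMORYLESS CHANNELS WITH CSI

The theorem of [1] states that the capacity $C$ satisfies

$$c:=n_0C=\max_{P}I(T;Y^{n_0}|V^{n_0})=\max_P I(T;Z), \tag{2}$$

where $P$ ranges over distributions on $\mathcal T$. For a function $d$ on $\mathcal T$, we write $d(P)$ for its mean under $P$. By [16, Theorem 4.5.1 and its corollaries], all maximizers induce the same positive distribution $Q$ on $\mathcal Z$, and

$$d(t):=c-D(\Gamma(\cdot|t)\|Q)\ge0 .$$

The set of maximizers is the polytope $\Pi=\{P:P\Gamma=Q,\ d(P)=0\}$.

Let $\imath(t,z)=\log[\Gamma(z|t)/Q(z)]$. For $(\mathbf U,Z)\sim p(\cdot,\cdot|t)$, define

$$m(t,u)=\mathbb E[\imath(t,Z)|\mathbf U=u]-\mathbb E\,\imath(t,Z),\qquad \beta(t,u)=\operatorname{Var}[\imath(t,Z)|\mathbf U=u].$$

The *observed variance* of $t$ is $a(t)=\mathbb E\,m(t,\mathbf U)^2$, and its *hidden variance* is $b(t)=\mathbb E\,\beta(t,\mathbf U)$. Their sum is the variance of $\imath(t,Z)$. The set

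$$\mathcal K=\{(a(P),b(P)):P\in\Pi\}$$

is a convex polygon, possibly a segment or a point. Let $\sigma_-^2$ and $\sigma_+^2$ be the minimum and maximum of $a+b$ on $\mathcal K$.

Hoffman's lemma [17] bounds the distance to a nonempty polyhedron by a constant times the violation of its defining constraints. Hence, for every distribution $P$ on $\mathcal T$,

$$\operatorname{dist}\big((a(P),b(P)),\mathcal K\big)\le A\big(\|P\Gamma-Q\|+d(P)\big). \tag{3}$$

Codes that discard the CSIT of earlier blocks are codes for $\Gamma$. By [7], [8], their largest log-size is $Jc+\sqrt J L_0(\epsilon)+o(\sqrt J)$, where

$$L_0(\epsilon)=\begin{cases}\sigma_-\Phi^{-1}(\epsilon),&\epsilon\le1/2,\\ \sigma_+\Phi^{-1}(\epsilon),&\epsilon\ge1/2.\end{cases}$$

### A. The Second-Order Rate

A *$k$-stage policy* chooses $(a_i,b_i)\in\mathcal K$, $i=1,\dots,k$, as a Borel function of $G_1,\dots,G_{i-1}$. It produces

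$$\Lambda=\frac1{\sqrt k}\sum_{i=1}^k\big(\sqrt{a_i}\,G_i+\sqrt{b_i}\,G_i'\big).$$

The policy never sees the variables $G_i'$. Define

$$F(r)=\inf\Pr\{\Lambda\le r\},\qquad L(\epsilon)=\sup\{r:F(r)<\epsilon\},$$

where the infimum is over all $k$ and all $k$-stage policies.

*Theorem 1:* For every finite-alphabet BM channel with causal CSI and every $\epsilon\in(0,1)$,

$$\log M^*(J,\epsilon)=Jc+\sqrt J\,L(\epsilon)+o(\sqrt J).$$

It will help to view a policy in continuous time. Let $G_i,G_i'$ be the normalized increments of independent Brownian motions $B,B'$ over $((i-1)/k,i/k]$, and hold $(a,b)=(a_i,b_i)$ on that interval. Put

$$x(\tau)=\int_0^\tau\!\sqrt a\,dB,\quad \alpha(\tau)=\int_0^\tau\! a,\quad s(\tau)=\int_0^\tau\! b,\quad \Lambda(\tau)=x(\tau)+\int_0^\tau\!\sqrt b\,dB'.$$

Given $B$, the variable $\Lambda=\Lambda(1)$ is normal with mean $x(1)$ and variance $s(1)$. Letting $(a_i,b_i)$ depend on the whole path of $B$ up to time $(i-1)/k$ does not change $F$. To see this, condition on the Brownian bridges between grid points, which are independent of the increments.

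The first lemma ensures that no value of $\epsilon$ is exceptional.

*Lemma 1:* $L(\epsilon)$ is finite. Moreover, $F(r)<\epsilon$ for $r<L(\epsilon)$, and $F(r)>\epsilon$ for $r>L(\epsilon)$.

*Proof:* The function $F$ is nondecreasing. Since $\mathbb E\Lambda^2\le\sigma_+^2$, its limits at $-\infty$ and $+\infty$ are $0$ and $1$. It remains to exclude that $F=\epsilon$ on an interval $[r_1,r_2]$ with $r_1<r_2$. This is clear if $\sigma_+=0$.

Suppose $\sigma_->0$. Write the interval as $[r_0-\rho,r_0+\rho]$, and let $q=(\rho^2-y^2)_+$ and $\chi(y)=q^3$. For a large enough $\lambda$ and all $v\in[\sigma_-^2,\sigma_+^2]$,

$$\tfrac v2\chi''-r_0\chi'+\lambda\chi\ge q\big[12\sigma_-^2\rho^2-(15\sigma_+^2+6|r_0|\rho)q+\lambda q^2\big]\ge0 .$$

By Itô's formula, $e^{\lambda\tau}\chi(\Lambda(\tau)-r_0\tau)$ is a submartingale under every policy. Hence $\Pr\{r_1<\Lambda<r_2\}\ge e^{-\lambda}$, and so $F(r_2)>F(r_1)$.

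Suppose now $\sigma_-=0<\sigma_+$. Then $(0,0)\in\mathcal K$, so $F$ vanishes on $(-\infty,0)$ and $r_1\ge0$. Choose a rational $\lambda\in(0,1)$ with $r_3:=\sqrt\lambda\,r_2>r_1$. Take policies with $\Pr\{\Lambda\le r_2\}\to\epsilon$, and rescale each to run on $[0,\lambda]$. Along a subsequence, $(x(\lambda),s(\lambda))$ converges in law to some $(\bar x,\bar s)$. With $p_{\rm old}(x,s)=\Pr\{x+\sqrt sG<r_3\}$, weak convergence gives $\mathbb E\,p_{\rm old}(\bar x,\bar s)\le\epsilon$.

Pick $r_4\in(r_1,r_3)$ that is not an atom of $\bar x$. On $(\lambda,1]$, use a point with $a+b=\sigma_+^2$ if $x(\lambda)<r_4$, and use $(0,0)$ otherwise. The conditional probability of $\{\Lambda\le r_1\}$ given $(x(\lambda),s(\lambda))=(x,s)$ is

$$p_{\rm new}(x,s)=\Pr\Big\{x+\sqrt{s+(1-\lambda)\sigma_+^2\mathbf 1\{x<r_4\}}\;G\le r_1\Big\}.$$

This function is continuous off the line $x=r_4$, so $\mathbb E\,p_{\rm new}(\bar x,\bar s)\ge F(r_1)=\epsilon$. However, $p_{\rm new}<p_{\rm old}$ wherever $p_{\rm new}>0$. For $x\ge r_4$ this follows from $r_1<r_3$. For $x<r_4$ we also use that adding variance cannot increase $p_{\rm old}$ when $x<r_3$. Thus $\mathbb E\,p_{\rm new}<\mathbb E\,p_{\rm old}\le\epsilon$, a contradiction. ∎

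The second lemma is an information-spectrum converse that allows the strategies to adapt. Divide the blocks into $k$ consecutive *segments* $I_1,\dots,I_k$, whose lengths $\ell_i$ are within one of $J/k$. Let $e_z$ be the unit vector at $z$, and put $\Delta_i=\sum_{j\in I_i}(e_{Z_j}-Q)$ and $\kappa=1/|\mathcal Z|$.

*Lemma 2:* For every code of size $M$ and every $\gamma$,

$$P_e\ge\Pr\Big\{\sum_{j=1}^J\imath(T_j,Z_j)-\kappa\sum_{i=1}^k\frac{\|\Delta_i\|^2}{\ell_i}\le\log M-\gamma\Big\}-3^ke^{-\gamma}.$$

*Proof:* Factor $p(u,z|t)=\Gamma(z|t)p(u|t,z)$ in (1), choosing $p(\cdot|t,z)$ arbitrarily when $\Gamma(z|t)=0$. On the displayed event,

$$\prod_j\Gamma(z_j|T_j)\le Me^{-\gamma}\exp\Big(\kappa\sum_i\|\Delta_i\|^2/\ell_i\Big)\prod_jQ(z_j).$$

For fixed $(w,z^J)$, the product $\prod_jp(u_j|T_j(w,u^{j-1}),z_j)$ sums to one over $u^J$, as we see by summing over $u_J,u_{J-1},\dots$ in turn. Each $z^J$ is decoded to a single $w$. So the probability that the event occurs and decoding is correct is at most

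$$e^{-\gamma}\prod_i\mathbb E_Q\exp(\kappa\|\Delta_i\|^2/\ell_i),$$

where the $Z_j$ are i.i.d. with law $Q$ under $\mathbb E_Q$. Hoeffding's inequality gives $\Pr_Q\{\Delta_i(z)^2>\ell_iy\}\le2e^{-2y}$, so $\mathbb E_Q\exp(\Delta_i(z)^2/\ell_i)\le3$ for each $z$. By convexity, every factor in the product is at most $3$. ∎

*Proof of Theorem 1:* We first set up notation for both directions. For any code, put

$$x_j=\frac1{\sqrt J}\sum_{i\le j}m(T_i,\mathbf U_i),\qquad s_j=\frac1J\sum_{i\le j}\beta(T_i,\mathbf U_i),\qquad D_J=\sum_{j\le J}d(T_j).$$

The transmitter knows these quantities, and $x_j$ is a martingale. Define $N$ by

$$\sum_j\imath(T_j,Z_j)=Jc-D_J+\sqrt J\,x_J+N. \tag{4}$$

Given $\mathcal F_J$, the variable $N$ is a sum of $J$ independent, bounded, centered terms of total variance $Js_J$.

For $r_1<r_2$, let $\phi$ be a smooth nonincreasing function equal to $1$ on $(-\infty,r_1]$ and to $0$ on $[r_2,\infty)$. Put $\psi_0(x,s)=\mathbb E\,\phi(x+\sqrt sG)$ for $s\ge0$. Replacing the terms of $N$ one at a time by normal variables of equal variance gives

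$$\mathbb E\big[\phi(x_J+N/\sqrt J)\,\big|\,\mathcal F_J\big]=\psi_0(x_J,s_J)+O(J^{-1/2}), \tag{5}$$

uniformly over codes. With $h=1/k$, define for $i\ge0$

$$\psi_{i+1}(x,s)=\min_{(a,b)\in\mathcal K}\mathbb E\,\psi_i(x+\sqrt{ah}\,G,\ s+bh). \tag{6}$$

This operation preserves Lipschitz constants and does not increase sup-norm distances. The function $\psi_0$ is Lipschitz, and the expectation in (6) equals $\psi_0(x,s+(a+b)h)$ when $i=0$. Hence all $\psi_i$ take values in $[0,1]$, are $A_\phi$-Lipschitz, and satisfy $|\psi_{i+1}-\psi_i|\le A_\phi h$.

By backward induction, $\psi_k(0,0)$ is the minimum of $\mathbb E\,\phi(\Lambda)$ over $k$-stage policies. Borel minimizers exist because $\mathcal K$ is compact and the objective is continuous. Therefore

$$F(r_1)\le\inf_k\psi_k(0,0)\le F(r_2). \tag{7}$$

*Achievability*: Let $r<r_1<r_2<L(\epsilon)$. By Lemma 1 and (7), we can choose $k$ and $\delta>0$ with $\psi_k(0,0)+k\delta<\epsilon$. By the Lipschitz bound, there is a finite set $\Pi_0\subset\Pi$ whose points $(a(P),b(P))$ attain the minimum in (6) to within $\delta$, for all $i,x,s$.

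Take $M=\lceil\exp(Jc+r\sqrt J)\rceil$. For each message, each segment $i$ and each $P\in\Pi_0$, independently draw a string of $\ell_i$ strategies i.i.d. from $P$. At the start of segment $i$, the encoder computes the current value $(x,s)$ of $(x_j,s_j)$. It selects the $P\in\Pi_0$ that minimizes

$$\mathbb E\,\psi_{k-i}\big(x+\sqrt{a(P)h}\,G,\ s+b(P)h\big)$$

and uses the corresponding string of its message.

The decoder does not know these selections, so it tests all $|\Pi_0|^k$ concatenations for each message. It accepts a message if some concatenation $t^J$ satisfies $\sum_j\imath(t_j,Z_j)>Jc+r_1\sqrt J$. It outputs the accepted message if there is exactly one.

A fixed concatenation $\bar T^J$ for a wrong message is independent of $Z^J$. Since $P\Gamma=Q$ for all $P\in\Pi_0$, we have $\mathbb E\exp\sum_j\imath(\bar T_j,Z_j)=1$. By Markov's inequality, some wrong message is accepted with probability at most $M|\Pi_0|^ke^{-Jc-r_1\sqrt J}$, which tends to zero.

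For the true message, $D_J=0$. By (4) and (5), it is rejected with probability at most $\mathbb E\,\psi_0(x_J,s_J)+o(1)$. Given the strings and the CSIT of earlier segments, the pairs $(T_j,\mathbf U_j)$ in segment $i$ are i.i.d. Hence the increment of $(x_j,s_j)$ over that segment converges in law to $(\sqrt{a(P)h}\,G,\,b(P)h)$. The resulting convergence of expectations is uniform over translates of a bounded Lipschitz function.

The mean of $\psi_{k-i}$ at the end of segment $i$ is therefore at most the mean of $\psi_{k-i+1}$ at its start, plus $\delta+o(1)$. Summing over $i$ gives

$$\mathbb E\,\psi_0(x_J,s_J)\le\psi_k(0,0)+k\delta+o(1).$$

For large $J$, some codebook thus has $P_e<\epsilon$.

*Converse*: Let $L(\epsilon)<r_1<r_2<r$, and consider any code with $\log M\ge Jc+r\sqrt J$. Fix $k$ and $\delta,\rho\in(0,1)$. All $o(1)$ terms below are uniform over codes.

Let $P_i$ be the empirical distribution of the strategies used in segment $i$. Call the segment *bad* if $\|P_i\Gamma-Q\|+d(P_i)>\delta$. Let $\mathcal B\in\mathcal F_J$ be the event that some segment is bad.

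Both $\Delta_i-\ell_i(P_i\Gamma-Q)$ and $\sqrt Jx_J+N$ are sums of bounded martingale differences, so their second moments are $O(J)$. On $\mathcal B$, apart from an event of probability $o(1)$, the quantity $D_J+\kappa\sum_i\|\Delta_i\|^2/\ell_i$ is therefore of order $J$, while $\sqrt Jx_J+N$ is $o(J)$. Lemma 2 with $\gamma=(r-r_2)\sqrt J$, together with (4) and (5), gives

$$P_e\ge\Pr(\mathcal B)+\mathbb E\big[\mathbf 1_{\mathcal B^c}\,\psi_0(x_J,s_J)\big]-o(1). \tag{8}$$

To bound the right side, we smooth the functions $\psi_i$. Let $(\tau',x',s')$ have a smooth density supported in $[0,\rho]^3$. For $\tau,s\ge0$, put

$$f(\tau,x,s)=\mathbb E\,\psi_{\lfloor(\tau+\tau')k\rfloor}(x+x',s+s').$$

Then $0\le f\le1$, and the derivatives of $f$ up to order three are bounded by a constant $A_\rho$ that does not depend on $k$. Also $|f(ih,x,s)-\psi_i(x,s)|\le A_\phi\rho$. Averaging (6) and expanding, we get for every $(a,b)\in\mathcal K$

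$$\begin{aligned}f(\tau+h,x,s)&\le\mathbb E f(\tau,x+\sqrt{ah}\,G,s+bh)\\&\le\big[f+h\big(\tfrac a2f_{xx}+bf_s\big)\big](\tau,x,s)+A_\rho h^{3/2}.\end{aligned}\tag{9}$$

Let $H_i$ be the value of $f(1-ih,x_j,s_j)$ at the end of segment $i$, with $H_0=f(1,0,0)$. Let $\mathbb E_i$ denote expectation given $\mathcal F_j$ at the start of segment $i$. The increments $\xi$ of $x_j$ and $\eta$ of $s_j$ over that segment satisfy

$$\mathbb E_i\xi=0,\qquad \mathbb E_i\xi^2=\frac{\ell_i}J\mathbb E_ia(P_i),\qquad \mathbb E_i\eta=\frac{\ell_i}J\mathbb E_ib(P_i).$$

Moreover, $0\le\eta\le Ah$, and $\mathbb E_i|\xi|^3\le Ah^{3/2}$ by Azuma's inequality. Taylor's formula gives

$$\mathbb E_iH_i\ge f+h\,\mathbb E_i\big[\tfrac12a(P_i)f_{xx}+b(P_i)f_s\big]-A_\rho(h^{3/2}+1/J).$$

Here $f$ and its derivatives are evaluated at $\tau=1-ih$ and at the value of $(x_j,s_j)$ at the start of the segment.

Apply (9) at the same point, taking $(a,b)$ to be the point of $\mathcal K$ nearest to $(a(P_i),b(P_i))$. The left side of (9) is then $H_{i-1}$. By (3), the distance between the two pairs is at most $A\delta$ unless the segment is bad, and it is always bounded. Hence

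$$\mathbb E_i[H_i-H_{i-1}]\ge-A_\rho\big(h\delta+h\,\mathbb E_i\mathbf 1\{\text{segment }i\text{ is bad}\}+h^{3/2}+1/J\big).$$

Let $\theta$ be the index of the first bad segment, or $k$ if there is none. The event $\{\theta\ge i\}$ is known at the start of segment $i$, and at most one segment with $i\le\theta$ is bad. Multiplying by $\mathbf 1\{\theta\ge i\}$ and summing, we obtain

$$\mathbb EH_\theta\ge H_0-A_\rho(\delta+\sqrt h)-o(1).$$

By (7), $H_0\ge F(r_1)-A_\phi\rho$. Also $H_\theta\le1$ on $\mathcal B$, and $H_\theta\le\psi_0(x_J,s_J)+A_\phi\rho$ on $\mathcal B^c$. So (8) yields

$$P_e\ge F(r_1)-2A_\phi\rho-A_\rho(\delta+\sqrt h)-o(1).$$

By Lemma 1, $F(r_1)>\epsilon$. Choosing first $\rho$, and then $\delta$ and $h$, small enough gives $P_e>\epsilon$ for all large $J$. ∎

### B. The Value of Past CSIT

Constant policies show that $L\ge L_0$. We now determine when Theorem 1 reduces to the second-order rate of the codes of [1].

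*Theorem 2:* The equality $L(\epsilon)=L_0(\epsilon)$ holds for all $\epsilon\in(0,1)$ if and only if $\sigma_-=\sigma_+$ or $a=0$ throughout $\mathcal K$. If neither condition holds, then:

1. $L(\epsilon)>L_0(\epsilon)$ whenever some $(a,b)\in\mathcal K$ with $a>0$ satisfies $\sqrt{a+b}\,\Phi^{-1}(\epsilon)=L_0(\epsilon)$. In particular, $L(1/2)>0$.
2. If $\sigma_-=0$, or if some $(a,b)\in\mathcal K$ with $a>0$ has $a+b=\sigma_-^2$, then $L(\epsilon)>L_0(\epsilon)$ for all $\epsilon\le1/2$.
3. Otherwise, $L(\epsilon)=L_0(\epsilon)$ for all sufficiently small $\epsilon$.

*Proof:* If $\sigma_-=\sigma_+$, then $\Lambda$ is normal with variance $\sigma_+^2$ under every policy. If $a=0$ throughout $\mathcal K$, then $\Lambda$ is a mixture of centered normal variables with variances in $[\sigma_-^2,\sigma_+^2]$. In both cases a constant policy is optimal, so $L=L_0$. The other direction follows from part 1. Note that, by right continuity, a policy with $\Pr\{\Lambda\le r\}<\epsilon$ shows that $L(\epsilon)>r$.

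*Part 1.* Let $r=L_0(\epsilon)$. Use the given point $(a,b)$ in the first of two stages, and a point of total variance $v$ in the second. Given $x=\sqrt{a/2}\,G_1$, the probability of $\{\Lambda\le r\}$ is

$$\Pr\{x+\sqrt{(b+v)/2}\,G\le r\}.$$

This is strictly increasing in $v$ if $x>r$ and strictly decreasing if $x<r$. Both cases have positive probability. The constant choice $v=a+b$ gives overall probability $\epsilon$. Since $\sigma_-<\sigma_+$, choosing $v=\sigma_-^2$ for $x>r$ and $v=\sigma_+^2$ otherwise gives strictly less.

*Part 2.* By part 1, only the case $\sigma_-=0$ remains. Use a point with $a>0$ until the first $i$ with $G_1+\dots+G_i\ge\lambda\sqrt i$, and use $(0,0)$ afterwards. By the law of the iterated logarithm, such an $i\le k$ exists with probability tending to one as $k\to\infty$. When it does, the conditional probability of $\{\Lambda\le0\}$ is at most $\Pr\{\sqrt bG\le-\lambda\sqrt a\}$. Taking $\lambda$ and then $k$ large gives $L(\epsilon)>0$.

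*Part 3.* Here $\sigma_->0$, and every vertex of $\mathcal K$ other than $(0,\sigma_-^2)$ has $a+b>\sigma_-^2$. So there is a $\lambda>1$ with $b+a/\lambda^2\ge\sigma_-^2$ on $\mathcal K$. With $\alpha^*=\lambda^2\sigma_-^2$, every policy satisfies

$$s(1)\ge(\alpha^*-\alpha(1))/\lambda^2. \tag{10}$$

Let $\theta$ be the first time at which $\alpha=\alpha^*$, or $1$ if there is none. For $\tau\le\theta$, put

$$\pi(\tau)=\Pr\big\{x(\tau)+\sqrt{\alpha^*-\alpha(\tau)}\,G\le r\,\big|\,B\big\}.$$

For each real $\omega$, the process $\exp(\mathrm i\omega x(\tau)+\omega^2\alpha(\tau)/2)$ is a bounded martingale. Optional stopping shows that $x(\theta)+\sqrt{\alpha^*-\alpha(\theta)}\,G$ is centered normal with variance $\alpha^*$. Thus

$$\mathbb E\pi(\theta)=\pi(0)=\Phi(r/\sqrt{\alpha^*}). \tag{11}$$

Let $g(p)=\Phi(\lambda\Phi^{-1}(p))$ on $[0,1]$, and let $c_0=\sigma_-^4/(24\sigma_+^4)$. We claim that, given $B$ up to time $\theta$, the probability of $\{\Lambda\le r\}$ is at least $\min\{c_0,g(\pi(\theta))\}$.

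If $\alpha(\theta)<\alpha^*$, then $\theta=1$. The probability is at least $1/2$ when $x(1)\le r$, and at least $g(\pi(1))$ otherwise, by (10). If $\alpha(\theta)=\alpha^*$ and $x(\theta)>r$, then $g(\pi(\theta))=0$ and there is nothing to prove.

In the remaining case $x(\theta)\le r$, so $\Lambda(\theta)\le r$ with conditional probability at least $1/2$. Now condition on both Brownian paths up to time $\theta$. The increment $R=\Lambda(1)-\Lambda(\theta)$ vanishes if $\theta=1$. Otherwise it is centered, with $\mathbb ER^2\ge\sigma_-^2(1-\theta)$ and $\mathbb ER^4\le3\sigma_+^4(1-\theta)^2$. The Cauchy–Schwarz and Hölder inequalities give

$$\Pr\{R\le0\}\ge\frac{(\mathbb E|R|)^2}{4\,\mathbb ER^2}\ge\frac{(\mathbb ER^2)^2}{4\,\mathbb ER^4}\ge2c_0 .$$

This proves the claim.

The function $g$ is strictly convex on $[0,1/2]$, is at least $1/2$ on $[1/2,1]$, and has $g(0)=g'(0+)=0$. For all sufficiently negative $r$, its tangent at $\pi(0)$ therefore lies below $\min\{c_0,g\}$ on $[0,1]$. By (11),

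$$\Pr\{\Lambda\le r\}\ge g(\pi(0))=\Phi(r/\sigma_-).$$

A constant policy attains this bound, which proves part 3. ∎

*Example 1 (Shannon's model):* Let $n_0=1$. The state is a fair bit known to the transmitter, and there is no CSIR. The input consists of a mode and a letter $X\in\mathbb Z_5$. In state $0$ the output is an erasure. In state $1$ it is $X$ plus noise modulo $5$, where the noise has law $(\frac14,\frac14,\frac14,\frac14,0)$ in one mode and $(\frac12,\frac18,\frac18,\frac18,\frac18)$ in the other.

Both laws have entropy $\log4$. Hence $c=\frac12\log\frac54$ and $\mathcal K=\{c^2\}\times[0,\frac12\log^22]$. By part 1 of Theorem 2, remembering past states strictly improves on Shannon's strategies at every $\epsilon$.

*Example 2 (a threshold in $\epsilon$):* Let $n_0=2$, with a constant second output and no CSIR. The state is a fair bit that the transmitter learns only at the second symbol. The first input consists of a mode and a letter $X\in\mathbb Z_{17}$, and the first output is $X$ plus noise modulo $17$.

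In one mode, the noise is $0$ in state $0$ and uniform on $\{1,\dots,16\}$ in state $1$. In the other mode it is independent of the state, and takes two values with probability $1/4$ each and eight values with probability $1/16$ each. Both noises have entropy $\log8$. Thus $c=\log\frac{17}8$, and $\mathcal K$ is the segment from $(4\log^22,0)$ to $(0,\log^22)$.

We use the notation of part 3 with $\lambda=2$. Now (10) is an equality, so $\Pr\{\Lambda\le r\}=\mathbb E\,g(\pi(1))$. Let

$$\mu=\max_{0\le p<1}\frac{1-g(p)}{1-p}.$$

The maximum is attained at a unique $p^*\in(0,1/2)$. The function $\breve g$ that equals $g$ on $[0,p^*]$ and $1-\mu(1-p)$ on $[p^*,1]$ is convex and lies below $g$. By (11) and Jensen's inequality, $F(r)\ge\breve g(\pi(0))$.

For equality, use $(4\log^22,0)$ until $\pi\le p^*$, and then switch to $(0,\log^22)$, which freezes $\pi$. If $\pi(0)\le p^*$, the switch is immediate. Otherwise $\pi(1)\in\{p^*,1\}$ almost surely. In both cases $\mathbb E\,g(\pi(1))=\breve g(\pi(0))$. Rounding the switching time up to a grid gives policies that approach this value, by bounded convergence. With $\epsilon^*=g(p^*)$, we conclude that

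$$L(\epsilon)=\begin{cases}(\log2)\,\Phi^{-1}(\epsilon),&\epsilon\le\epsilon^*,\\[2pt] (2\log2)\,\Phi^{-1}\big(1-\frac{1-\epsilon}{\mu}\big),&\epsilon\ge\epsilon^*.\end{cases}$$

Numerically, $\mu\approx1.22$ and $\epsilon^*\approx0.125$. Past CSIT improves the second-order rate exactly when $\epsilon>\epsilon^*$.

### C. The Third-Order Term

When the total variance is constant on $\mathcal K$, a positive hidden variance gives a much sharper converse.

*Theorem 3:* Suppose that $\sigma_-=\sigma_+=\sigma$ and that $b>0$ throughout $\mathcal K$. Then, for every $\epsilon\in(0,1)$,

$$\log M^*(J,\epsilon)\le Jc+\sigma\sqrt J\,\Phi^{-1}(\epsilon)+\tfrac12\log J+O(1). \tag{12}$$

Suppose in addition that $0<\Gamma(z|t)<\Gamma(z|t')$ for some $z$ and some $t,t'$ in the support of one $P\in\Pi$. Then (12) holds with equality, and past CSIT increases the maximal code size by at most a constant factor.

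*Proof:*

*Achievability*: The additional condition says that the reverse dispersion $\mathbb E\operatorname{Var}[\imath(T,Z)|Z]$ is positive under $P$. Polyanskiy [9, Corollary 54] shows that a DMC achieves the right side of (12) if a capacity-achieving input attaining the dispersion has positive reverse dispersion; see also [10, Section III]. We apply this result to $\Gamma$.

*Converse*: Let $r\in[\sigma\Phi^{-1}(\epsilon),\sigma\Phi^{-1}(\epsilon)+1]$, and consider a code with $\log M\ge Jc+r\sqrt J+\frac12\log J$. Use Lemma 2 with $k=1$ and $\gamma=\frac12\log J$. Write $\Delta=\Delta_1$ and $\bar\Delta=\mathbb E[\Delta|\mathcal F_J]$. Since $\|\Delta\|^2\ge\|\bar\Delta\|^2+2\langle\bar\Delta,\Delta-\bar\Delta\rangle$, identity (4) gives

$$P_e\ge\Pr(\mathcal E)-3/\sqrt J,\qquad \mathcal E=\{\sqrt Jx_J+N'-R\le r\sqrt J\},$$

where

$$R=D_J+\kappa\|\bar\Delta\|^2/J,\qquad N'=N-2\kappa\langle\bar\Delta/J,\Delta-\bar\Delta\rangle .$$

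Put $\delta=(D_J+\|\bar\Delta\|)/J$. As $D_J/J$ is bounded, $R\ge J\delta^2/A$. Given $\mathcal F_J$, the variable $N'$ is a sum of $J$ independent, bounded, centered terms. Its conditional variance $Jv$ satisfies $|v-s_J|\le A\delta$.

Let $\hat P$ be the empirical distribution of $T^J$. Put $\alpha_j=J^{-1}\sum_{i\le j}a(T_i)$, $v_0=\sigma^2-\alpha_J$, and

$$\zeta=\sqrt J\,\Big(|s_J-b(\hat P)|+\big\|\bar\Delta/J-(\hat P\Gamma-Q)\big\|\Big).$$

Both differences inside $\zeta$ are averages of bounded martingale differences, so $\mathbb E\zeta^2\le A$. By (3), and because $a+b=\sigma^2$ on $\mathcal K$, there is a point $(a,b)\in\mathcal K$ with

$$|v-b|+|v_0-b|\le A(\delta+\zeta/\sqrt J). \tag{13}$$

Let $b_0>0$ be the minimum of $b$ on $\mathcal K$. Choose $\delta_0>0$ so small that $v,v_0>b_0/2$ on the event $\mathcal A=\{\delta\le\delta_0,\ \zeta\le\delta_0\sqrt J\}$.

On $\mathcal A$, with $y=r-x_J$, the Berry–Esseen theorem gives

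$$\Pr(\mathcal E|\mathcal F_J)\ge\Phi\Big(\frac{y+R/\sqrt J}{\sqrt v}\Big)-\frac A{\sqrt J}.$$

By (13), and by minimizing a quadratic in $\delta$,

$$\frac{y+R/\sqrt J}{\sqrt v}-\frac y{\sqrt{v_0}}\ge\frac{\sqrt J\delta^2}A-A|y|\Big(\delta+\frac\zeta{\sqrt J}\Big)\ge-\frac{A(y^2+\zeta^2)}{\sqrt J}.$$

Off $\mathcal A$ we use Chebyshev's inequality. It gives $\Pr\{\zeta>\delta_0\sqrt J\}=O(1/J)$. It also gives $\Pr(\mathcal E^c\cap\{\delta>\delta_0\})=O(1/J)$, because $R\ge J\delta_0^2/A$ on that event. Since $\mathbb Ey^2\le A$, we obtain

$$P_e\ge\Pr(\mathcal A^c)+\mathbb E\big[\mathbf 1_{\mathcal A}\Psi(x_J,\alpha_J)\big]-\frac A{\sqrt J},\qquad \Psi(x,\alpha)=\Phi\Big(\frac{r-x}{\sqrt{\sigma^2-\alpha}}\Big). \tag{14}$$

Let $\theta$ be the first $j$ with $\alpha_j\ge\sigma^2-b_0/2$, or $J$ if there is none. Then $\theta=J$ on $\mathcal A$, and $\alpha_\theta\le\sigma^2-b_0/4$ always, once $J$ is large. In the region $\alpha\le\sigma^2-b_0/4$, the function $\Psi$ has bounded derivatives up to order three and satisfies $\Psi_\alpha+\frac12\Psi_{xx}=0$.

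Given $\mathcal F_{j-1}$, the increment $x_j-x_{j-1}$ is centered, is $O(J^{-1/2})$, and has variance $\alpha_j-\alpha_{j-1}$. By Taylor's formula, each block up to $\theta$ changes the mean of $\Psi(x_j,\alpha_j)$ by $O(J^{-3/2})$. Hence

$$\mathbb E\Psi(x_\theta,\alpha_\theta)=\Phi(r/\sigma)+O(J^{-1/2}).$$

As $\Psi\le1$, inequality (14) gives $P_e\ge\Phi(r/\sigma)-A/\sqrt J$, uniformly in $r$. This exceeds $\epsilon$ when $r=\sigma\Phi^{-1}(\epsilon)+A'/\sqrt J$ with a large enough constant $A'$, which proves (12). ∎

*Corollary 1:* Equality holds in (12) if all $p(y^{n_0}|x^{n_0},s^{n_0})$ are positive, $C>0$, and the maximizer in (2) is unique. For fixed $n_0$ and fixed alphabets with $|\mathcal X|,|\mathcal Y|\ge2$, these conditions hold for Lebesgue-almost every pair $p(s^{n_0},u^{n_0},v^{n_0})$, $p(y^{n_0}|x^{n_0},s^{n_0})$.

*Proof:* Uniqueness gives $\sigma_-=\sigma_+$. Suppose $b(t)=0$ for a strategy $t$ in the support of the maximizer. By positivity, $\imath(t,(y^{n_0},v^{n_0}))$ then does not depend on $y^{n_0}$. The CSIR has the same law under $\Gamma(\cdot|t)$ and $Q$, so $\imath(t,\cdot)=0$. This contradicts $c>0$. Finally, $\Gamma$ is positive, and its rows on the support of the maximizer are not all equal. So Theorem 3 applies.

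For the second statement, it suffices to show that the rows $\Gamma(\cdot|t)$ with $d(t)=0$ are linearly independent for almost every channel. This implies uniqueness. It also implies $c>0$, since otherwise all rows equal $Q$.

Fix a positive $p(s^{n_0},u^{n_0},v^{n_0})$ with the following property. For $t\ne t'$, the law of $t(\mathbf U)$ given any CSIR value differs from the law of $t'(\mathbf U)$ given any CSIR value. This excludes only finitely many algebraic sets. Each of them is proper, as we see by concentrating $\mathbf U$ at a point where $t$ and $t'$ differ.

Parametrize $p(y^{n_0}|x^{n_0},s^{n_0})$ by the vector $\vartheta$ of its entries for all output blocks but one. The positive channels form an open convex set $\Theta$. Each $\Gamma(z|t)$ is a nonconstant affine function of $\vartheta$ that is positive on $\Theta$.

Two of these functions with different $t$ are never proportional. If their output blocks differ, they involve different variables or only one has a constant term. If their output blocks agree, summing coefficients over the state would equate two of the conditional laws above.

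Suppose the rows with $d(t)=0$ are dependent, and take a minimal dependent subset $\mathcal C$, with relation $\sum_{t\in\mathcal C}\lambda_t\Gamma(\cdot|t)=0$. Then $\sum_t\lambda_t=0$, and the equations $d(t)=0$ give

$$\sum_{t\in\mathcal C}\lambda_t\sum_z\Gamma(z|t)\log\Gamma(z|t)=0. \tag{15}$$

Suppose this happens, for one $\mathcal C$, on a set of $\vartheta$ of positive measure. Minors are polynomials, so the rows in $\mathcal C$ are dependent for every $\vartheta$. By Cramer's rule, we may take the $\lambda_t$ to be polynomials in $\vartheta$, not all zero. By analyticity, (15) then holds throughout $\Theta$.

Restrict (15) to a generic line through $\Theta$, with parameter $\tau$. It takes the form

$$R_0(\tau)+\sum_{i\ge1}R_i(\tau)\log|\tau-\tau_i|=0,$$

with polynomials $R_i$ and distinct points $\tau_i$. By non-proportionality, each $R_i$ with $i\ge1$ is a single $\lambda_t$ times an affine function that is positive on $\Theta$. So some such $R_i$ is nonzero. Differentiating more times than the degree of any of the polynomials leaves a rational function with a pole at $\tau_i$, a contradiction. Fubini's theorem completes the proof. ∎

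## IV. CONCLUSION

We refined the capacity theorem of [1] to an exact second-order expansion for all finite-alphabet BM channels with noisy causal CSI. The CSIT of earlier blocks improves the second-order rate at some error probability exactly when the capacity-achieving distributions have different total variances and one of them has positive observed variance. For almost every channel with at least two input and two output letters, that CSIT is worth at most a constant factor in code size, and the third-order term is $\frac12\log J$. We do not have a closed form for $L(\epsilon)$ on a general polygon, and we have not determined the third-order term outside the conditions of Theorem 3.

## REFERENCES

[1] H. Farmanbar and A. K. Khandani, "Capacity of block-memoryless channels with causal channel side information," arXiv preprint, June 2008.

[2] C. E. Shannon, "Channels with side information at the transmitter," *IBM J. Res. Develop.*, vol. 2, 1958.

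[3] G. Caire and S. Shamai, "On the capacity of some channels with channel state information," *IEEE Trans. Inf. Theory*, vol. 45, 1999.

[4] A. J. Goldsmith and M. Médard, "Capacity of time-varying channels with causal channel side information," *IEEE Trans. Inf. Theory*, vol. 53, 2007.

[5] G. Kramer, "Information networks with in-block memory," *IEEE Trans. Inf. Theory*, vol. 60, 2014; arXiv:1206.5389.

[6] J. Wolfowitz, *Coding Theorems of Information Theory*, 3rd ed. Springer, 1978.

[7] V. Strassen, "Asymptotische Abschätzungen in Shannons Informationstheorie," in *Trans. Third Prague Conf. Information Theory*, 1962.

[8] Y. Polyanskiy, H. V. Poor, and S. Verdú, "Channel coding rate in the finite blocklength regime," *IEEE Trans. Inf. Theory*, vol. 56, 2010.

[9] Y. Polyanskiy, *Channel Coding: Non-Asymptotic Fundamental Limits*, Ph.D. dissertation, Princeton University, 2010.

[10] M. Tomamichel and V. Y. F. Tan, "A tight upper bound for the third-order asymptotics for most discrete memoryless channels," *IEEE Trans. Inf. Theory*, vol. 59, 2013; arXiv:1212.3689.

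[11] M. Tomamichel and V. Y. F. Tan, "Second-order coding rates for channels with state," *IEEE Trans. Inf. Theory*, vol. 60, 2014; arXiv:1305.6789.

[12] J. Scarlett, "On the dispersions of the Gel'fand–Pinsker channel and dirty paper coding," *IEEE Trans. Inf. Theory*, vol. 61, 2015; arXiv:1309.6200.

[13] A. B. Wagner, N. V. Shende, and Y. Altuğ, "A new method for employing feedback to improve coding performance," *IEEE Trans. Inf. Theory*, vol. 66, 2020; arXiv:1908.11428.

[14] J. M. McNamara, "Optimal control of the diffusion coefficient of a simple diffusion process," *Math. Oper. Res.*, vol. 8, 1983.

[15] N. V. Krylov, "On the rate of convergence of finite-difference approximations for Bellman's equations with variable coefficients," *Probab. Theory Relat. Fields*, vol. 117, 2000.

[16] R. G. Gallager, *Information Theory and Reliable Communication*. Wiley, 1968.

[17] A. J. Hoffman, "On approximate solutions of systems of linear inequalities," *J. Res. Nat. Bur. Standards*, vol. 49, 1952.
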